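# QUASI-REGULARITY VERSUS THE STRONG SECOND-ORDER CONDITION FOR NONLINEAR PROGRAMMING WITH GAUSSIAN HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-regularity can replace the strong second-order sufficient condition (SSOSC) in proofs of superlinear convergence without strict complementarity. We measure how much is gained. Fix a KKT point with linearly independent active gradients, $p\ge2$ weakly active constraints and $r$ free dimensions, and let the Hessian of the Lagrangian be a standard Gaussian symmetric matrix. The point is then almost surely quasi-regular. We study the probability of SSOSC given that the point is a local minimizer. Let $\Omega$ be the Gram matrix of the normalized projected gradients of the weakly active constraints. For fixed $\Omega$ and $r\to\infty$, the probability has a positive limit, decays polynomially, or decays at least exponentially, according as $\Omega$ is in the interior of the completely positive cone, on its boundary, or outside it. For orthogonal projected gradients and fixed $p$, it is asymptotic to an explicit multiple of $r^{-p(p-1)/4}$. In the orthogonal case it is also $\exp(-\Theta(p^2\log(2+r/p)))$, uniformly in $p$ and $r$.

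## 1. Introduction.

Let $(x^*,\lambda^*)$ be a KKT pair of the problem

$$(\mathrm{NIO})\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,$$

where the functions are twice continuously differentiable on $\mathbb R^n$. Write $g_i=\nabla f_i(x^*)$, and let $H$ be the Hessian of the Lagrangian at $(x^*,\lambda^*)$. The active indices split into the set $I_+$ with positive multipliers and the weakly active set $I_0$ with zero multipliers. Put

$$T=\{d:g_i^Td=0,\ i\in I_+\},\qquad K=\{d\in T:g_i^Td\le0,\ i\in I_0\}.$$

The second-order sufficient condition (SOSC) requires $d^THd>0$ on $K\setminus\{0\}$, and SSOSC requires it on $T\setminus\{0\}$. The pair is *quasi-regular* if all the matrices

$$M(J)=\begin{pmatrix}H&-N_J\\N_J^T&0\end{pmatrix},\qquad N_J=(g_i,\ i\in I_+\cup J),\qquad J\subseteq I_0,$$

are nonsingular.

Facchinei, Fischer and Kanzow [7] introduced quasi-regularity to identify active constraints, and Wang, Chen and He [14] applied it to a method based on linear systems. Guo, Shan and Yan [8] used it for a hybrid SQP algorithm, and present the removal of SSOSC as a main feature of their analysis. Bonnans [4] gave a local theory of Newton-type methods that also avoids SSOSC. This suggests a question: *what share of the quasi-regular local minimizers was already covered by SSOSC?*

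Genericity theorems such as [12] do not answer it, since they yield strict complementarity, under which SOSC and SSOSC coincide. Dean and Majumdar [6] computed the exponential rate of the probability that a Gaussian matrix is positive definite. The closest work is that of Klep, Štrekelj and Zalar [10] and of Štrekelj and Zalar [13]. They showed that natural compact parts of the semidefinite and copositive cones have volume radii within a constant factor of each other. In our setting, that comparison corresponds to a vertex of the feasible set, where there are no free dimensions.

In this paper, we answer the question for a Gaussian $H$ and linearly independent active gradients. Let $p=|I_0|\ge2$ and $r=n-|I_+|-p$. For $i\in I_0$, let $a_i$ be the orthogonal projection of $g_i$ onto $T$, scaled to unit length, and let $\Omega=(a_i^Ta_j)$. Define

$$P_r(\Omega)=\mathbb P(\text{SSOSC}\mid x^*\text{ is a quasi-regular local minimizer}).$$

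For fixed $\Omega$, we show that $P_r(\Omega)$ stays away from zero as $r\to\infty$ exactly when $\Omega$ is an interior point of the completely positive cone (Theorem 3.3). The orthogonal case $\Omega=I$ is critical. There, for fixed $p$,

$$P_r(I)\sim\Big(\frac8r\Big)^{p(p-1)/4}\prod_{j=1}^p\Gamma\Big(\frac{j+1}2\Big)\tag{1}$$

(Theorem 4.1). Thus two orthogonal weakly active constraints already make SSOSC exceptional in high dimension. Theorem 4.5 gives an estimate of $P_r(I)$ that is uniform in $p$ and $r$. The proofs use exponential tilting, as in Bahadur and Ranga Rao [1], and an integration by parts known in random matrix theory as a loop equation [9].

Section 2 describes the model. Section 3 proves the trichotomy, and Section 4 gives rates in the critical case. Examples and conclusions follow in Sections 5 and 6.

We use the Frobenius inner product and norm on matrices, and the measure $dS=\prod_{i\le j}dS_{ij}$ on symmetric matrices. A *GOE matrix* is a random symmetric matrix with density proportional to $e^{-\|S\|^2/2}$. In order $p$ this density is denoted by $\varphi$. Put

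$$q=p(p-1)/2,\qquad D=p+q,\qquad\text{so that}\quad\varphi(0)=(2\pi)^{-p/2}\pi^{-q/2}.$$

The cones $\mathrm{PSD}$, $\mathrm{COP}$ and $\mathrm{CP}$ consist of the positive semidefinite, copositive and completely positive matrices of order $p$. Here $X\in\mathrm{COP}$ means that $u^TXu\ge0$ for all $u\ge0$, and $\mathrm{CP}$ consists of the finite sums of matrices $uu^T$ with $u\ge0$. These two closed cones are dual to each other [2]. We also use the multivariate gamma integral [11]:

$$\int_{\mathrm{PSD}}e^{-t\operatorname{tr}S}\,dS=\gamma_p\,t^{-D},\qquad \gamma_p=\pi^{q/2}\prod_{j=1}^p\Gamma\Big(\frac{j+1}2\Big)=p^{q/2}e^{O(p^2)}.\tag{2}$$

## 2. Description of model.

The following assumptions hold throughout.

**Assumption 1.** The gradients $g_i$, $i\in I_+\cup I_0$, are linearly independent, and $p\ge2$.

**Assumption 2.** The gradients and multipliers at $x^*$ are fixed, and $H$ is a GOE matrix of order $n$.

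**Remark 1.** (i) Assumption 2 can be realized in any problem by adding a random quadratic form in $x-x^*$ to $f_0$. Since SOSC and SSOSC define cones of Hessians, $P_r(\Omega)$ is a ratio of solid angles.

(ii) For $p\le1$, SOSC and SSOSC are the same condition.

(iii) Quasi-regularity alone does not imply minimality, as $H=-I$ shows. This is why we condition on a local minimizer.

Choose orthonormal coordinates $(w,y)\in\mathbb R^r\times\mathbb R^p$ on $T$ in which $-a_i=(0,\Omega^{1/2}e_i)$. Then $K=\{(w,y):\Omega^{1/2}y\ge0\}$. The restriction $Q$ of $H$ to $T$ is a GOE matrix of order $r+p$. Write

$$Q=\begin{pmatrix}A&B\\B^T&C\end{pmatrix},\qquad S=C-B^TA^{-1}B,\qquad \mathcal C=\Omega^{1/2}\,\mathrm{COP}\,\Omega^{1/2},$$

with $S=C$ if $r=0$.

**Lemma 2.1.** *The pair $(x^*,\lambda^*)$ is almost surely quasi-regular, and*

$$P_r(\Omega)=\frac{\mathbb P(A\succ0,\ S\in\mathrm{PSD})}{\mathbb P(A\succ0,\ S\in\mathcal C)}.$$

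*Proof.* By Assumption 1, $M(J)$ is nonsingular exactly when the restriction of $H$ to $\ker N_J^T$ is nonsingular. This holds almost surely for each $J$.

SOSC implies local minimality. Under Assumption 1, local minimality implies that $Q$ is nonnegative on $K$. The matrices that are nonnegative on $K$ but violate SOSC lie on the boundary of a convex cone, which is a null set. Hence local minimality and SOSC agree almost surely.

Minimizing over $w$ shows that SOSC means $A\succ0$ and $y^TSy>0$ for all $y\ne0$ with $\Omega^{1/2}y\ge0$. Similarly, SSOSC means $A\succ0$ and $S\succ0$. Up to null sets, these are the events in the formula. □

For $t>0$, let $A_t$ be a random positive definite matrix of order $r\ge1$ with density proportional to $e^{-U}$, where

$$U(A)=\tfrac12\|A\|^2+\tfrac p2\log\det(I+tA^{-1}).$$

Let $Z$ be an $r\times p$ matrix of independent standard normal entries, and let $G$ be a GOE matrix of order $p$. Take $A_t$, $Z$ and $G$ independent, and put

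$$R=(A_t+tI)^{-1},\qquad T_k=\operatorname{tr}R^k,\qquad Y=tI-\tfrac12Z^TRZ.$$

The density of $G+Y$ is $h(S)=\mathbb E\,\varphi(S-Y)$. It does not depend on $\Omega$.

**Lemma 2.2.** *For every $t>0$,*

$$P_r(\Omega)=\int_{\mathrm{PSD}}e^{-t\operatorname{tr}S}h(S)\,dS\Big/\int_{\mathcal C}e^{-t\operatorname{tr}S}h(S)\,dS.\tag{3}$$

*Proof.* Multiply the density of $(A,B,C)$ by $\mathbf 1_{A\succ0}\,e^{t\operatorname{tr}S}$. On $A\succ0$, the product is proportional to

$$\exp\big(-\tfrac12\|A\|^2-\operatorname{tr}B^T(I+tA^{-1})B-\tfrac12\|C-tI\|^2\big).$$

After normalization, this is the law of $A=A_t$, $B=(2I+2tA_t^{-1})^{-1/2}Z$, $C=tI+G$. For these matrices $S=G+Y$. Undoing the multiplication shows that $\mathbb P(A\succ0,S\in E)$ equals $\int_Ee^{-t\operatorname{tr}S}h\,dS$ times a constant independent of $E$. Now apply Lemma 2.1. □

We need the following standard concentration inequality [3]. Suppose that a probability density on an open convex set is proportional to $e^{-U}$, with $U-\frac12\|\cdot\|^2$ convex. Then every $L$-Lipschitz function $F$ satisfies

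$$\mathbb E\,e^{\theta(F-\mathbb EF)}\le e^{\theta^2L^2/2}\quad(\theta\in\mathbb R),\qquad \operatorname{Var}F\le L^2.\tag{4}$$

This applies to $A_t$, because $x\mapsto\log(1+t/x)$ is convex and the trace of a convex function of a symmetric matrix is convex.

**Lemma 2.3.** *Let $r\ge p$. There is $t\in[\sqrt r/4,\sqrt{r/2}]$ with $\mathbb ET_1=2t$. For this $t$, with absolute implied constants,*

(i) *$t^2(2+\mathbb ET_2)=r+O(p)$;*

(ii) *$e^{-O(p^2)}\varphi(S)\le h(S)\le\varphi(0)$ for all $S$.*

*Proof.* The function $e^{-U}$ has Gaussian decay, is $C^1$ up to the boundary of the positive definite cone, and vanishes on that boundary. Hence

$$\mathbb E\operatorname{div}v=\mathbb E\langle\nabla U,v\rangle,\qquad \nabla U=A-\tfrac{pt}2A^{-1}R,\tag{5}$$

for the vector fields $v=A$ and $v=AR^2$.

Taking $v=A$ and using $tT_1\le r$ gives

$$\mathbb E\|A_t\|^2=\tfrac12r(r+1)+\tfrac{pt}2\mathbb ET_1\le2r^2.$$

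So the expected mean eigenvalue of $A_t$ is at most $\sqrt{2r}$. By Jensen's inequality,

$$\frac r{t+\sqrt{2r}}\le\mathbb ET_1\le\frac rt.$$

The continuous function $\mathbb ET_1-2t$ is therefore positive at $\sqrt r/4$ and nonpositive at $\sqrt{r/2}$. Fix a zero $t$ in this interval.

The eigenvalues of $R$ are at most $4/\sqrt r$, so

$$T_2\le16,\qquad tT_3\le16,\qquad\|\nabla T_1\|\le16/\sqrt r,\qquad\|\nabla T_2\|\le128/r.\tag{6}$$

(i) For symmetric $V,W$, the map $X\mapsto VXW+WXV$ on symmetric matrices has trace $\operatorname{tr}V\operatorname{tr}W+\operatorname{tr}VW$. For $v=AR^2=R-tR^2$, this gives

$$\operatorname{div}v=-\tfrac12(T_1^2+T_2)+t(T_1T_2+T_3).$$

Also, since $AR=I-tR$,

$$\langle\nabla U,v\rangle=r-2tT_1+t^2T_2-\tfrac{pt}2T_3.$$

By (4) and (6), $\mathbb ET_1^2=4t^2+O(1)$ and $t\,\mathbb ET_1T_2=2t^2\mathbb ET_2+O(1)$. Thus (5) becomes

$$-2t^2+2t^2\mathbb ET_2=r-4t^2+t^2\mathbb ET_2+O(p),$$

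which is (i).

(ii) The upper bound is immediate. Let $\rho_k$ be the eigenvalues of $R$. By rotational invariance of $Z$, we may write

$$Y=(t-\tfrac12T_1)I-\tfrac12\sum_{k=1}^r\rho_k(z_kz_k^T-I),\tag{7}$$

where the $z_k$ are independent standard normal vectors in $\mathbb R^p$, independent of $A_t$. Hence $\mathbb EY=0$ and

$$\mathbb E\|Y\|^2=\tfrac p4\operatorname{Var}T_1+\tfrac14p(p+1)\mathbb ET_2=O(p^2).$$

Jensen's inequality gives $h(S)\ge\varphi(S)\exp(-\frac12\mathbb E\|Y\|^2)$. □

From now on, $t$ is chosen as in Lemma 2.3 whenever $r\ge p$.

## 3. Convergence in high dimension.

In this section $p$ is fixed and $r\to\infty$. Put $\kappa=\sqrt{r/2}$, and let $h_r$ be the density of $(t/\kappa)(G+Y)$. Both domains in (3) are cones, so (3) remains true with $(\kappa,h_r)$ in place of $(t,h)$.

**Lemma 3.1.** *The densities $h_r$ converge to $\varphi$ uniformly on compact sets. For every $\theta>0$, there is a constant $c_\theta$ such that $h_r(S)\le c_\theta e^{-\theta\|S\|}$ for all $S$ and all large $r$.*

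*Proof.* For the first assertion, it suffices to consider subsequences along which $t/\kappa\to u>0$ and $\mathbb ET_2\to b$. Lemma 2.3(i) gives $u^2(1+b/2)=1$. By (4) and (6), $T_1-2t\to0$ and $T_2\to b$ in probability.

For a fixed symmetric $X$, the variables $\zeta_k=z_k^TXz_k-\operatorname{tr}X$ are centered and have variance $2\|X\|^2$. Since $\max_k\rho_k\le4/\sqrt r$,

$$\mathbb E\Big[\exp\Big(-\frac{\mathrm i}2\sum_k\rho_k\zeta_k\Big)\,\Big|\,A_t\Big]=\exp\big(-\tfrac14T_2\|X\|^2+O(T_3)\big).$$

By (6) and (7), $Y$ therefore converges in law to $\sqrt{b/2}$ times a GOE matrix. The function $\varphi$ is bounded and Lipschitz, so $h$ converges uniformly on compact sets to the density of $\sqrt{1+b/2}\,G$. Rescaling by $t/\kappa$ proves the first assertion.

For the second, let $\zeta$ be an entry of $z_kz_k^T-I$. Then $\mathbb Ee^{s\zeta}\le e^{O(s^2)}$ for small $|s|$. Together with (4), (6) and (7), this shows that $\mathbb Ee^{\theta Y_{ij}}$ stays bounded as $r\to\infty$, for each real $\theta$. The same then holds for $\mathbb Ee^{\theta\|Y\|}$. Finally,

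$$h(S)\le\varphi(0)e^{\theta^2/2}\,\mathbb Ee^{-\theta\|S-Y\|}\le\varphi(0)e^{\theta^2/2}\,e^{-\theta\|S\|}\,\mathbb Ee^{\theta\|Y\|},$$

and $t/\kappa\in[\sqrt2/4,1]$. □

**Lemma 3.2.** *Let $\mathcal K$ be a fixed closed convex cone of symmetric matrices, with nonempty interior, on which the trace is nonnegative. Then*

$$\int_{\mathcal K}e^{-\kappa\operatorname{tr}S}h_r(S)\,dS\sim\varphi(0)\kappa^{-D}\int_{\mathcal K}e^{-\operatorname{tr}S-\|S\|^2/r}\,dS.$$

*For $\mathcal K=\mathrm{PSD}$, both sides are asymptotic to $\varphi(0)\gamma_p\kappa^{-D}$.*

*Proof.* Let $\mu$ be the measure $e^{-\kappa\operatorname{tr}S}dS$ on $\mathcal K$, and put $m(s)=\mu\{\|S\|\le s\}$. By scaling, the right side equals $\int\varphi\,d\mu$. This is at least $\varphi(0)e^{-1/2}m(1)$.

Since the trace is nonnegative on $\mathcal K$, scaling also gives $m(s)\le s^Dm(1)$ for $s\ge1$. Splitting into dyadic shells and using Lemma 3.1, we obtain, for each integer $j\ge0$,

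$$\frac1{m(1)}\int|h_r-\varphi|\,d\mu\le2^{jD}\sup_{\|S\|\le2^j}|h_r-\varphi|+O(1)\sum_{i\ge j}2^{(i+1)D}e^{-2^i}.$$

Let $r\to\infty$ and then $j\to\infty$. The last assertion follows from (2) by monotone convergence. □

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, that $p$ and $\Omega$ are fixed, and that $r\to\infty$. Below, $c_1$ and $c_2$ are positive constants depending on $\Omega$.*

(i) *If $\Omega$ is in the interior of $\mathrm{CP}$, then*

$$P_r(\Omega)\longrightarrow\gamma_p\Big/\int_{\mathcal C}e^{-\operatorname{tr}S}\,dS\ \in(0,1).$$

(ii) *If $\Omega$ is on the boundary of $\mathrm{CP}$, then $c_1r^{-p(p-1)/4}\le P_r(\Omega)\le c_2r^{-1/2}$ for large $r$.*

(iii) *If $\Omega\notin\mathrm{CP}$, then $P_r(\Omega)\le e^{-c_1r}$ for large $r$.*

*In cases* (i) *and* (ii),

$$P_r(\Omega)\sim\gamma_p\Big/\int_{\mathcal C}e^{-\operatorname{tr}S-\|S\|^2/r}\,dS.\tag{8}$$

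*Proof.* We have $\operatorname{tr}(\Omega^{1/2}X\Omega^{1/2})=\langle\Omega,X\rangle$. By duality, the trace is nonnegative on $\mathcal C$ exactly when $\Omega\in\mathrm{CP}$. It is positive on $\mathcal C\setminus\{0\}$ exactly when $\Omega$ is in the interior of $\mathrm{CP}$. Thus (8) follows from (3) and Lemma 3.2. Fix a closed ball $\mathcal B\subset\mathcal C$ of positive radius.

(i) By compactness, $\operatorname{tr}S\ge c\|S\|$ on $\mathcal C$ for some $c>0$. The integral in (8) therefore increases to a finite limit. This limit exceeds $\gamma_p$, because $\mathcal C$ strictly contains $\mathrm{PSD}$ when $p\ge2$.

(ii) There is $S_0\in\mathcal C$ with $\|S_0\|=1$ and $\operatorname{tr}S_0=0$. The set $\mathcal B+[0,\sqrt r]S_0$ lies in $\mathcal C$ and has volume at least $c\sqrt r$. On this set, the integrand in (8) is bounded below by a positive constant. This proves the upper bound.

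For the lower bound, write $\Omega=\sum_ku_ku_k^T$ with $u_k\ge0$. Since $\Omega\succ0$, we may assume that $u_1,\dots,u_p$ are linearly independent. Put $y_k=\Omega^{-1/2}u_k$ and $\ell_k(S)=y_k^TSy_k$. Each $\ell_k$ is nonnegative on $\mathcal C$, and $\sum_ky_ky_k^T=I$. Hence $\operatorname{tr}S\ge\ell_1(S)+\dots+\ell_p(S)$ on $\mathcal C$.

Complete the independent functionals $\ell_1,\dots,\ell_p$ to a linear coordinate system. In (8), each of these $p$ coordinates contributes a factor $O(1)$, and each of the other $q$ contributes $O(\sqrt r)$. So the integral is $O(r^{q/2})$.

(iii) There is $S_0\in\mathcal C$ with $\|S_0\|=1$ and $\operatorname{tr}S_0=-\delta<0$. On $\mathcal B+t\delta S_0\subset\mathcal C$ we have

$$-t\operatorname{tr}S-\tfrac12\|S\|^2=\tfrac12\delta^2t^2+O(t).$$

By Lemma 2.3(ii), the denominator in (3) is at least $\exp(\frac12\delta^2t^2-O(t))$, and the numerator is at most $\varphi(0)\gamma_pt^{-D}$. Since $t^2\ge r/16$, the claim follows. □

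## 4. Rate of convergence.

The identity matrix lies on the boundary of $\mathrm{CP}$. We first treat it together with a window of width $r^{-1/2}$ around it. This is the scale of the inner products of independent random unit vectors in $T$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and $p$ is fixed. Let $\Omega$ depend on $r$, with $\sqrt r\,\Omega_{ij}\to\xi_{ij}\in\mathbb R$ for $i<j$ as $r\to\infty$. Then*

$$P_r(\Omega)\sim\Big(\frac2r\Big)^{p(p-1)/4}\ \prod_{j=1}^p\Gamma\Big(\frac{j+1}2\Big)\ \prod_{i<j}\frac{e^{-\xi_{ij}^2/2}}{\Phi(-\xi_{ij})}.$$

*In particular,* (1) *holds, so the lower bound in Theorem 3.3*(ii) *is attained in order.*

*Proof.* Use (3) with $(\kappa,h_r)$. By Lemma 3.2, the numerator is asymptotic to $\varphi(0)\gamma_p\kappa^{-D}$.

In the denominator, substitute $S=\Omega^{1/2}X\Omega^{1/2}$. The Jacobian tends to $1$. Write $X_{ii}=d_i/\kappa$ and $X_{ij}=u_{ij}$ for $i<j$. Since $\Omega_{ii}=1$, the denominator becomes

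$$(1+o(1))\,\kappa^{-p}\int\mathbf 1_{X\in\mathrm{COP}}\exp\Big(-\sum_id_i-2\kappa\sum_{i<j}\Omega_{ij}u_{ij}\Big)h_r(\Omega^{1/2}X\Omega^{1/2})\,dd\,du.\tag{9}$$

Copositivity holds if $d\ge0$ and $u\ge0$. Conversely, it implies $d\ge0$ and $u_{ij}\ge-\sqrt{d_id_j}/\kappa$. So the integrand converges almost everywhere to

$$\varphi(0)\,\mathbf 1_{d\ge0,\,u\ge0}\,\exp\Big(-\sum_id_i-\sum_{i<j}\big(\sqrt2\,\xi_{ij}u_{ij}+u_{ij}^2\big)\Big).\tag{10}$$

By Lemma 3.1 with a large $\theta$, it is dominated by a multiple of $\mathbf 1_{d\ge0}\exp(-\sum_id_i-\|u\|)$. Hence it converges in $L^1$. Now use (2) and

$$\int_0^\infty e^{-\sqrt2\xi u-u^2}du=\sqrt\pi\,e^{\xi^2/2}\,\Phi(-\xi).\qquad\square$$

At a local minimizer with linearly independent active gradients, SSOSC is equivalent to strong regularity of the KKT system [5]. The next result shows how strong regularity typically fails.

**Corollary 4.2.** *Let $\Omega=I$, let $p$ be fixed, and condition on $x^*$ being a local minimizer. With probability tending to $1$ as $r\to\infty$:*

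(i) *$H$ is positive definite on $\ker N_J^T$ whenever $|I_0\setminus J|\le1$, and indefinite there for every other $J\subseteq I_0$;*

(ii) *for every $\varepsilon>0$, the perturbed quadratic model $\frac12d^THd+\varepsilon\sum_{i\in I_0}a_i^Td$ has exactly $p$ local minimizers on $K$.*

*Proof.* The normalized integrand of (9) is the conditional density of the rescaled entries of $S$. It converges in $L^1$ to a multiple of (10). Therefore, with probability tending to $1$, we have $S_{ij}>S_{ii}>0$ for all $i\ne j$. Every principal submatrix of $S$ of order at least two is then indefinite. Since $A\succ0$, this gives (i).

Eliminating $w$ reduces (ii) to minimizing $\frac12y^TSy-\varepsilon\sum_iy_i$ over $y\ge0$. At a local minimizer, the principal submatrix of $S$ on the support is positive semidefinite. So the support has at most one element. The origin is not stationary, which leaves the points $(\varepsilon/S_{ii})e_i$. At each of them, the multipliers $\varepsilon(S_{ij}/S_{ii}-1)$, $j\ne i$, are positive. Hence each is a strict local minimizer. □

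We now let $p$ vary. In the rest of this section, all implied constants are absolute, and $N=r+p$.

**Lemma 4.3.** *For all $p\ge2$ and $r\ge0$,*

$$\mathbb P(Q\succ0)\ge e^{-O(N^2)},\qquad P_r(I)=(1+r/p)^{-q/2}e^{O(p^2)}.$$

*Proof.* The probability density on $\mathrm{PSD}$ proportional to $e^{-s\operatorname{tr}S}$ is that of the Wishart matrix $(2s)^{-1}\sum_{k=1}^{p+1}z_kz_k^T$ [11]. Its expected squared norm is $p(p+1)^2/(2s^2)$. Jensen's inequality and (2) therefore give

$$\int_{\mathrm{PSD}}e^{-s\operatorname{tr}S}\varphi(S)\,dS\ge p^{q/2}s^{-D}e^{-O(p^2)}\qquad(s\ge\sqrt p/4).\tag{11}$$

Applying (11) in order $N$ with $s=\sqrt N$ proves the first assertion. The second follows for $r<p$, because $\mathbb P(Q\succ0)\le P_r(I)\le1$.

Let $r\ge p$. By (2), (11) and Lemma 2.3(ii), the numerator in (3) is $p^{q/2}t^{-D}e^{O(p^2)}$.

Copositive matrices have nonnegative diagonals. Given $Y$, the diagonal entries of $G+Y$ are independent, with densities at most $1$. So the denominator is at most $t^{-p}$. Integrating the lower bound in Lemma 2.3(ii) over the entrywise nonnegative matrices shows that it is at least $t^{-p}e^{-O(p^2)}$. Hence $P_r(I)=(p/t^2)^{q/2}e^{O(p^2)}$, where $r/16\le t^2\le r/2$. □

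**Lemma 4.4.** *There is an absolute constant $c>0$ such that $P_r(I)\le e^{-cp^2}$ for all $p\ge2$ and $r\ge0$.*

*Proof.* Lemma 4.3 proves this for $r\ge Lp$, where $L$ is a large absolute constant. Let $r<Lp$. Since $P_r(I)<1$ for each pair $(r,p)$, we may assume that $p$ is large.

Let $\mathbb E_+$ denote expectation conditional on $Q\succ0$. On this event $0\prec S\preceq C$. The norm of $Q$ is independent of its direction, so $\mathbb E_+\|S\|^2\le\mathbb E\|Q\|^2\le N^2$.

Given $A$ and $B$, the unconditioned density of $S$ is at most $1$. For $s>0$, (2) gives

$$\mathbb P(Q\succ0,\ \operatorname{tr}S\le s)\le\int_{\mathrm{PSD}}e^{D-(D/s)\operatorname{tr}S}dS=e^D\gamma_p(s/D)^D.$$

For $s=\varepsilon p^{3/2}$, this is at most $\varepsilon^De^{O(p^2)}$. By Lemma 4.3, it is at most $\frac12\mathbb P(Q\succ0)$ for a small $\varepsilon$ depending only on $L$. Consequently,

$$\mathbb E_+\sum_iC_{ii}S_{ii}\ge\frac1p\mathbb E_+(\operatorname{tr}S)^2\ge\tfrac12\varepsilon^2p^2.$$

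Use $(A,B,S)$ as coordinates; this change of variables has Jacobian $1$. The dilation $S\mapsto(1+\eta)S$ preserves $\{Q\succ0\}$ and has Jacobian $(1+\eta)^D$. Differentiating the Gaussian integral at $\eta=0$ gives $\mathbb E_+\langle C,S\rangle=D$. Thus, for large $p$,

$$\beta:=\mathbb E_+\sum_{i<j}C_{ij}S_{ij}\le\tfrac12\big(D-\tfrac12\varepsilon^2p^2\big)\le\tfrac q2-\tfrac18\varepsilon^2p^2.$$

For $\delta>0$, consider the map that multiplies each positive off-diagonal entry of $S$ by $1+\delta$ and fixes all other coordinates. It is injective. It adds a nonnegative matrix to $S$, so it maps $\{Q\succ0\}$ into the set where SOSC holds. Its Jacobian is $(1+\delta)^\nu$, where $\nu$ is the number of positive $S_{ij}$ with $i<j$. Hence

$$\frac1{P_r(I)}\ge\mathbb E_+\Big[(1+\delta)^\nu\exp\Big(-\sum_{i<j}\big(2\delta C_{ij}S_{ij}^++\delta^2(S_{ij}^+)^2\big)\Big)\Big],$$

where $S_{ij}^+=\max\{S_{ij},0\}$. Reversing the coordinate $y_i$ preserves the conditional law and changes the signs of both $C_{ij}$ and $S_{ij}$. Therefore $\mathbb E_+\nu=q/2$ and $2\mathbb E_+C_{ij}S_{ij}^+=\mathbb E_+C_{ij}S_{ij}$. Jensen's inequality yields

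$$-\log P_r(I)\ge\tfrac q2\log(1+\delta)-\delta\beta-\delta^2N^2\ge\tfrac18\delta\varepsilon^2p^2-2\delta^2(L+1)^2p^2.$$

A small fixed $\delta$ completes the proof. □

**Theorem 4.5.** *Suppose that Assumptions 1 and 2 hold and $\Omega=I$. There are absolute constants $c_1,c_2>0$ such that, for all $p\ge2$ and $r\ge0$,*

$$c_1p^2\log(2+r/p)\le-\log P_r(I)\le c_2p^2\log(2+r/p).$$

*In particular, $P_r(I)\to0$ whenever $r+p\to\infty$.*

*Proof.* Lemma 4.3 gives the upper bound. It also gives the lower bound when $r/p$ exceeds a large constant, since $q\ge p^2/4$. Lemma 4.4 covers the remaining range. □

## 5. Examples.

**Two constraints.** Let $p=2$, and let $\alpha\in(0,\pi)$ be the angle between $a_1$ and $a_2$. Cases (i), (ii) and (iii) of Theorem 3.3 correspond to an acute, a right and an obtuse angle.

For an acute angle, the limit can be evaluated. Write

$$S=\begin{pmatrix}s+u&v\\v&s-u\end{pmatrix}.$$

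On the unit vector with polar angle $\psi$, this form takes the value $s+u\cos2\psi+v\sin2\psi$. The section $s=1$ of $\mathrm{PSD}$ is the unit disc. The wedge $\Omega^{1/2}y\ge0$ has opening $\pi-\alpha$. So the section of $\mathcal C$ is cut out by the tangents to the disc along an arc of length $2(\pi-\alpha)$, and its area is $\pi-\alpha+\tan\alpha$. The limit is the ratio of the two areas:

$$\lim_{r\to\infty}P_r(\Omega)=\frac{\pi}{\pi-\alpha+\tan\alpha}\qquad(\alpha<\pi/2).$$

Table 1. Behavior of $P_r(\Omega)$ for $p=2$ as $r\to\infty$.

| $\alpha$ | $45^\circ$ | $60^\circ$ | $75^\circ$ | $85^\circ$ | $90^\circ$ | $>90^\circ$ |
|---|---|---|---|---|---|---|
| $P_r(\Omega)$ | $\to0.936$ | $\to0.821$ | $\to0.565$ | $\to0.240$ | $\sim\sqrt{2\pi/r}$ | $\le e^{-c(\alpha)r}$ |

**More constraints.** For $p\le4$, every nonnegative positive semidefinite matrix is completely positive [2]. The limit is then positive exactly when all angles between the $a_i$ are acute.

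For $p=5$, acute angles no longer suffice. Let $\Omega$ be the circulant matrix with first row $(1,0.6,0.05,0.05,0.6)$. It is positive definite, with smallest eigenvalue about $0.06$. The Horn matrix, which is the circulant with first row $(1,-1,1,1,-1)$, is copositive [2]. Its inner product with $\Omega$ is $-1/2$. Hence $\Omega\notin\mathrm{CP}$, and $P_r(\Omega)$ is exponentially small although all ten angles are acute.

## 6. Conclusions.

For Gaussian Hessians and linearly independent active gradients, the gain from replacing SSOSC by quasi-regularity is governed by the Gram matrix $\Omega$. For fixed $\Omega$ and many free dimensions, SSOSC covers a nonvanishing share of the local minimizers exactly when $\Omega$ is in the interior of the completely positive cone. Otherwise, almost all local minimizers are quasi-regular without satisfying SSOSC.

These results concern the hypotheses of convergence theorems under the Gaussian model, and not the distribution of the points that an algorithm finds. We have not determined the exact decay rate in Theorem 3.3(iii), or evaluated the exponent in (8) at a general boundary point.
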